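# *Research Note*

Claude

*Autonomous unpublished manuscript*

## Competing with the Best Path Takes Θ(log log n) Hidden States

**Abstract**

Finding an optimal path graphical model is NP-hard. I ask how much richer a chain must be before one can efficiently find an ordering of the variables, and a chain along it, that fits the data almost as well as the optimal path. For $n$ binary variables, the answer is $\Theta(\log\log n)$ hidden states. With $O(\log\log n)$ states, a polynomial-time algorithm comes within a factor $1+\varepsilon$ of the optimal path's negative log-likelihood. A sufficiently small multiple of $\log\log n$ states does not allow this unless NP has quasi-polynomial algorithms. Remembering observed variables is much less effective: under a stronger assumption, one must remember $\Omega(\log n/\log\log n)$ of them.

## 1. Introduction

An optimal tree graphical model can be found in polynomial time (Chow & Liu, 1968), but finding an optimal path is NP-hard (Meek, 2001). Meek observes that the difficulty comes from restricting the class of models, and that the optimal tree always scores at least as well as the optimal path.

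A tree, however, gives up the feature for which paths are chosen: the variables are placed in a line and little information is passed along it. One can keep this feature and still enlarge the class, by using a Markov chain of higher order, a hidden Markov chain, or a tensor train. How much must the class be enlarged before it becomes easy to compete with the optimal path?

Earlier results leave a wide gap. Meek's theorem does not exclude an exact solution by second-order chains. The hardness results for polytrees (Dasgupta, 1999) and bounded treewidth (Srebro, 2001) compare the learner with the best model in its own class. Those for ordering a trellis or tensor train concern exact representation of a succinctly given object (Kashyap, 2008; arXiv:2612.41468). On the positive side, traversing the optimal tree with the largest subtree last gives a hidden chain with $O(n)$ states. This traversal is standard for tensor networks (e.g., Cedillo Vayson de Pradenne & Cotler, 2026), where exact conversion of a tree to a train can require polynomial rank (Buczyńska, Buczyński & Michałek, 2015).

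In this note, I show that $\Theta(\log\log n)$ hidden states are necessary and sufficient for an approximation scheme on binary data. The lower bound applies to every distribution of low rank along an ordering, however it is parameterized. I also determine, up to a factor of $\log\log n$, how many variables a chain without hidden states must remember. Like Meek's reduction, both reductions construct an explicit list of cases.

## 2. Ordered Models

Let $D$ be a list of $N$ cases for $n\ge4$ binary variables. The *loss* of a distribution $Q$ is
$$L(Q)=-\sum_{x\in D}\log Q(x).$$
Logarithms are to base two. The letter $P$ denotes the empirical distribution, and entropies are taken under $P$. With maximum likelihood parameters, a tree $T$ with root $r$ has loss $N\cdot F(T)$, where
$$F(T)=H(X_r)+\sum_{v\ne r}H(X_v\mid X_{pa(v)})=\sum_vH(X_v)-\sum_{\{u,v\}\in T}I(X_u;X_v).$$
A *path* model is a first-order Markov chain in some ordering of the variables. I write $OPT$ for the least loss of a path model.

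Each model below also includes an ordering, which places the variables at *positions* $1,\dots,n$. Parameters may depend on the position.

- A *hidden chain with $s$ states* has an unobserved Markov chain $Z_1,\dots,Z_n$ on $s$ states. The variable at position $t$ is drawn from a distribution that depends only on $Z_t$.
- A model has *memory $k$* if there are sets of positions $S_1=\emptyset$ and $S_{t+1}\subseteq S_t\cup\{t\}$, each of size at most $k$, such that the parents of position $t$ lie in $S_t$. This covers Markov chains of order $k$ and Markov networks of pathwidth $k$ (Kinnersley, 1992).
- A distribution has *rank $s$* if, for every $t$, its probabilities form a matrix of rank at most $s$ when rows are indexed by the first $t$ variables and columns by the rest.

A hidden chain with $s$ states has rank $s$. So does a tensor train of bond dimension $s$, and a Born machine of that dimension has rank $s^2$ (see Glasser et al., 2019). A model with memory $k$ has rank $2^k$. The optimal tree has memory $1+\log n$ when it is traversed depth first with the largest subtree last.

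## 3. Hardness for Models of Low Rank

For a class of models and a constant $c>0$, consider the following decision problem.

> The path gap (PG) problem: Given $D$ and a number $\tau$, answer yes if $OPT\le\tau$, and answer no if every model in the class has loss greater than $(1+c)\tau$.

An algorithm that always finds a model in the class with loss at most $(1+c)OPT$ solves PG, because one can evaluate the loss of its output.

**Theorem 1** *There are constants $c,\alpha>0$ with the following properties.*

*(a) For every fixed $s\ge2$, the PG problem for rank $s$ is NP-hard.*

*(b) The PG problem for rank $\alpha\log\log n$ has no polynomial-time algorithm unless $\mathrm{NP}\subseteq\mathrm{DTIME}(\ell^{O(\log\ell)})$, where $\ell$ is the input length.*

For a cubic graph $G$ with $m$ vertices, let $f=f(G)$ be the largest fraction of its edges that can join consecutive vertices in an ordering. Equivalently, $f$ is the largest fraction of edges that form vertex-disjoint paths. I reduce from the following problem.

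> The gap Hamiltonian path problem: Given a cubic graph $G$ and a number $\phi\in[0,1]$, answer yes if $f\ge\phi$, and answer no if $f\le\phi-\gamma$.

This is NP-hard for some constant $\gamma\in(0,1)$. To see this, give the edges of $G$ length one and all other pairs length two. The shortest tour then has length within one of $2m-\frac32mf$. Karpinski and Schmied (2015, Theorem 2 and its proof) show that it is NP-hard to distinguish tour lengths that differ by a fixed factor less than $1141/1140$. Taking disjoint copies of $G$ preserves $f$, so I may assume that $m$ is large.

I nest copies of $G$ inside one another, a device used for longest paths by Karger, Motwani and Ramkumar (1997). Let $b_1,\dots,b_d$ be multiples of $m$, and put $n_j=b_1\cdots b_j$ and $n=n_d$. The set of all $n$ variables is the *block* at level 0. Each block at level $j-1$ is divided into $b_j$ equal blocks at level $j$, called its *children*. Identify these children with the vertices of $b_j/m$ disjoint copies of $G$. Each edge then gives a *level-$j$ pattern*, which assigns one to the variables in its two blocks and zero to all others.

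The *natural order* sorts the variables lexicographically, using an ordering that attains $f$ for the children of every block. The patterns have three properties.

(i) There are $\frac32n_j$ level-$j$ patterns, and each level-$j$ block is used by three of them.

(ii) In the natural order, a fraction $f$ of the level-$j$ patterns have one run of ones. The rest have two.

(iii) Fix any ordering of the variables, and choose one *marker* position in each of some level-$j$ blocks. Call two markers *neighbors* if their blocks have the same parent and no other marker within that parent lies between them. Then at most a fraction $f$ of the level-$j$ patterns use two blocks whose markers are neighbors.

To prove Theorem 1, fix $\eta\le\gamma/12$ with $1/\eta$ an integer, and assume $320m^{-5}\le\eta$. Set
$$C=5/\eta,\qquad b_j=m^{C^j}.$$
The data set contains $C^{d-j}n/n_j$ copies of each level-$j$ pattern. The number of level-$j$ cases multiplied by $\log b_j$ is then the same at every level, namely $U=\frac32nC^d\log m$. I show below that
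$$OPT\le dU(4-2f+2\eta),\tag{1}$$
$$L(Q)\ge dU(4-2f-10\eta)\quad\text{for every $Q$ of rank }s\le\eta d/48.\tag{2}$$

These bounds imply the theorem. Take $\tau=dU(4-2\phi+2\eta)$. A yes instance has $OPT\le\tau$. In a no instance, every such $Q$ has loss at least $\tau+\gamma dU\ge(1+\gamma/5)\tau$. I take $c=\gamma/6$, which leaves room to round $\tau$.

The size of the data satisfies $n\le m^{2C^d}$ and $N\le3n\log n$. For (a), take $d=48s/\eta$, so that the reduction is polynomial. For (b), take $d=\lceil\log_C\log m\rceil$. Then $n=m^{O(\log m)}$ and $\log\log n\le3d\log C$, so $\alpha=\eta/(144\log C)$ suffices.

*Proof of (1).* Use the natural order and make the first variable uniform. At a boundary between two level-$j$ blocks with the same parent, let the value change with probability $1/(2^jn_j)$. These probabilities sum to at most one, and $-\log(1-p)\le2p$ for $p\le1/2$. Hence the first variable and all steps without a change cost a case at most three bits.

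A level-$j$ case has at most two changes per run, each costing at most $j+\log n_j$. Also $\log n_j\le(1+\eta/4)\log b_j$. By (ii), the average loss at level $j$ is at most
$$3+4j+(4-2f+\eta)\log b_j\le(4-2f+2\eta)\log b_j.$$
Summing over levels gives (1). ∎

The idea behind (2) is that each level has its own scale of probabilities, while a matrix of rank $s$ has singular values at only $s$ scales. At most levels, the model must therefore pay separately for each change of value, just as a path does.

Fix $Q$ and its ordering. A binary string on an interval of positions is an *$r$-splice* if it can be cut into at most $r$ pieces, each agreeing with some case of $D$.

For a position $t$, a bit $a$ and $r\in\{1,2,3\}$, define a matrix $M(t,a,r)$. Its rows are the $r$-splices on $[1,t]$ ending in $a$. Its columns are the 1-splices on $[t,n]$ beginning with $a$. An entry is the $Q$-probability of the string obtained by joining its row and column at position $t$. Each of these six matrices has rank at most $s$.

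Call $t$ *critical for level $j$* if one of the six matrices has a singular value in $(b_j^{-5},b_j^{-\eta}]$. These intervals are disjoint, because $b_{j+1}^{-\eta}=b_j^{-5}$. Thus, if $\kappa_j$ is the fraction of positions that are critical for level $j$,
$$\sum_j\kappa_j\le6s.\tag{3}$$

The next lemma factors a probability at noncritical positions. It uses pseudoinverses in the manner of spectral learning (Hsu, Kakade & Zhang, 2012).

**Lemma 1** *Let $x$ be a case, let $b=b_j$, and let $t_1<\dots<t_h$ be noncritical for level $j$, where $1\le h\le3$. Put $t_0=1$ and $t_{h+1}=n$. Let $q_i$ be the total $Q$-probability of the 4-splices on $[1,n]$ that agree with $x$ on $[t_i,t_{i+1}]$. Then*
$$Q(x)\le b^{3\eta}q_0q_1\cdots q_h+3b^{2\eta-5}.$$

*Proof.* Let $M_i=M(t_i,x_{t_i},i)$. Form $M_i^+$ by discarding the singular values of $M_i$ that are at most $b^{-5}$ and taking the pseudoinverse. Since $t_i$ is noncritical, the spectral norms satisfy
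$$\|M_i^+\|\le b^\eta,\qquad\|M_i-M_iM_i^+M_i\|\le b^{-5}.$$

Let $v_i$ be the column of $M_i$ indexed by the restriction of $x$ to $[t_i,n]$, and let $v_0=Q(x)$. Extending a row index of $M_i$ by the values of $x$ on $[t_i,t_{i+1}]$ gives a row index of $M_{i+1}$. Let the matrix $R_i$ select these rows. For $i=0$, it selects the single row given by $x$. Then $v_i=R_iv_{i+1}$.

The entries of $R_iM_{i+1}$ are probabilities of distinct 4-splices that agree with $x$ on $[t_i,t_{i+1}]$. They sum to at most $q_i$, so $\|R_iM_{i+1}\|\le q_i$. Likewise $\|v_h\|\le q_h$.

Because $v_{i+1}$ is a column of $M_{i+1}$, it is within distance $b^{-5}$ of $M_{i+1}M_{i+1}^+v_{i+1}$. Therefore
$$\|v_i\|\le q_ib^\eta\|v_{i+1}\|+b^{-5}\qquad(0\le i<h).$$
Combining these inequalities and using $q_i\le1$ proves the lemma. ∎

*Proof of (2).* Fix a level $j$ and write $b=b_j$. In each level-$j$ block that has a noncritical position, choose one such position as its marker. At most a fraction $\kappa_j$ of the blocks have no marker.

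Consider a block $B$ at level $j-1$. A *window* is a pair of neighboring markers in $B$, and a string *changes* on a window if its two values there differ. A case from a level less than $j$ is constant on $B$. Any other case equals one on at most two markers. Every case thus changes on at most four windows of $B$, and every 4-splice changes on at most $4\cdot4+3=19$.

Let $q(\omega)$ be the total $Q$-probability of the 4-splices on $[1,n]$ that change on the window $\omega$. Then $\sum_\omega q(\omega)\le19$. Call $\omega$ *cheap* if $q(\omega)>b^{\eta-1}$. At most $19b^{1-\eta}$ windows of $B$ are cheap.

Call a child of $B$ *good* if it has a marker that is neither first nor last in $B$ and belongs to no cheap window. Over all choices of $B$, the fraction $\rho$ of level-$j$ blocks that are not good satisfies
$$\rho\le\kappa_j+40b^{-\eta}\le\kappa_j+40m^{-5}.$$

Let $x$ be a level-$j$ pattern using two good blocks. It changes on exactly $g$ windows, where $g=2$ if the two markers are neighbors and $g=4$ otherwise. None of these windows is cheap. Apply Lemma 1 at the right ends of the first $g-1$ of them. Each of the resulting $g$ intervals contains one of the $g$ windows, so every $q_i\le b^{\eta-1}$. Hence
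$$Q(x)\le b^{7\eta-g}+3b^{2\eta-5}\le b^{8\eta-g}.$$

By (i), at least a fraction $1-2\rho$ of the level-$j$ patterns use two good blocks. By (iii), at most a fraction $f$ have $g=2$. All remaining cases have nonnegative loss, so level $j$ contributes at least $U(4-8\rho-2f-8\eta)$. Summing and applying (3) gives
$$L(Q)\ge dU\left(4-2f-8\eta-48s/d-320m^{-5}\right),$$
which proves (2) and Theorem 1. ∎

## 4. Hardness for Models with Short Memory

Theorem 1 already shows that the PG problem is NP-hard for every fixed memory $k\ge1$. The same patterns give a much stronger bound when $k$ grows.

**Theorem 2** *Let $c$ be as in Theorem 1.*

*(a) For each $\theta<1$, the PG problem for memory $(\log n)^\theta$ has no polynomial-time algorithm unless NP has quasi-polynomial algorithms.*

*(b) Suppose that, for some $\beta>0$, satisfiability cannot be decided in time $2^{O(\ell^\beta)}$. Then, for some $\alpha'>0$, the PG problem for memory $\alpha'\log n/\log\log n$ has no polynomial-time algorithm.*

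*Proof.* Take $b_j=m$ at every level, so that $n=m^d$. Include $n/n_j$ copies of each level-$j$ pattern. This gives $W=\frac32nd$ cases, equally divided among the levels. Add $W^A$ all-zero cases, where $A$ is a large constant integer.

First consider a path in the natural order. Start a run of ones with probability $1/(nN)$, and end it with probability $1/n$. The steps without a change cost at most $2+2W$ bits in total. By (ii) there are $(2-f)W$ runs, each costing at most $\log(n^2N)\le(A+2)\log W+1$. Thus, for large $m$,
$$OPT\le(2-f)(A+3)W\log W.\tag{4}$$

Now consider any model with memory $k$. Its loss cannot increase if position $t$ is given all of $S_t$ as parents, with maximum likelihood parameters, so assume this. A case *restarts* at $t$ if it is one at $t$ and zero on $S_t$. The conditional probability of a restart is at most $W/W^A$, so each restart costs at least $(A-1)\log W$.

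In this proof, call $t$ critical for level $j$ if some member of $S_t$ shares the level-$(j-1)$ block of $t$ but not its level-$j$ block. Each member of $S_t$ accounts for one level. The fractions of critical positions therefore satisfy $\sum_j\kappa_j\le k$. As before, choose a noncritical marker in each level-$j$ block that has one.

Every nonzero case restarts at its first one. Suppose that a level-$j$ pattern uses two blocks whose markers are not neighbors. A marker $t$ of a third child of their parent lies between them. Since $t$ is noncritical, the pattern is zero on $S_t\cup\{t\}$. Let $t'$ be the position of its next one. Then $S_{t'}\subseteq S_t\cup[t,t'-1]$, so the pattern restarts again at $t'$.

By (i) and (iii), level-$j$ cases average at least $2-f-2\kappa_j$ restarts. Hence
$$L(Q)\ge(2-f-2k/d)(A-1)W\log W.\tag{5}$$
Let $\tau$ be the right side of (4) with $\phi$ in place of $f$. If $k\le\gamma d/4$, then in a no instance (5) is at least $(1+\gamma/4)\frac{A-1}{A+3}\tau$. For large $A$ this is at least $(1+\gamma/5)\tau$. The data set has size $m^{O(d)}$.

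For (a), take $d=\lceil(\log m)^a\rceil$ with $\theta(1+1/a)<1$. Then $(\log n)^\theta\le\gamma d/4$ for large $m$.

For (b), take $d=\lceil m^\zeta\rceil$, with $\zeta>0$ small enough that $d\log m=O(\ell^\beta)$. Then $\log n/\log\log n\le d/\zeta$, so $\alpha'=\gamma\zeta/4$ suffices. ∎

Theorem 2 also holds for the minimum description length and Bayesian scores used by Meek. For every structure, the negative of either score is at least the maximum likelihood loss. For a path, the excess is at most $2n\log(N+1)$. Repeating every case $n$ times makes this excess negligible relative to $\tau$.

## 5. Finding a Good Hidden Chain

In this section, I show that the order of growth in Theorem 1(b) is exact.

**Theorem 3** *For every $\varepsilon>0$ there are a constant $C_\varepsilon$ and a polynomial-time algorithm that, given binary data, finds a hidden chain with at most $C_\varepsilon\log\log n$ states and loss at most $(1+\varepsilon)OPT$.*

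The algorithm finds a tree and then converts it to a chain. The cost of conversion depends on
$$\Delta(T)=\sum_{\{u,v\}\in T}\big(H(X_u\mid X_v)+H(X_v\mid X_u)\big).$$

**Lemma 2** *Fix a rational $\delta\in(0,1/2]$. Given any spanning tree $T$, one can construct in polynomial time a hidden chain with $O_\delta(\log\log n)$ states and loss at most $N\big(F(T)+10\delta\Delta(T)\big)$.*

To deduce the theorem, take $\delta\le\varepsilon/20$. Up to a constant, $F+10\delta\Delta$ is a sum of edge weights, so a minimum spanning tree algorithm minimizes it. A path can be rooted at either end, and therefore has $\Delta\le2F$. The minimum is thus at most $(1+20\delta)OPT/N$, as required.

*Proof of Lemma 2.* Root $T$ at $r$. Say that a vertex $v\ne r$ *flips* if $X_v\ne X_{pa(v)}$. Let $p_v$ be the probability of this event, with $p_r=0$. By complementing variables from the root down, assume that every $p_v\le1/2$. Put
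$$\mu=\sum_vp_v,\qquad\Lambda=\sum_vp_v\log(1/p_v)\ge\mu.$$
If $\mu=0$, all variables are equal and any path suffices. Assume that $\mu>0$.

I first show that
$$\Lambda\le2\Delta(T).\tag{6}$$
Consider an edge with joint probabilities $p_{ab}$ and flip probability $p=p_{01}+p_{10}$. By symmetry, assume $p_{00}\ge1/4$. The two conditional entropies of the edge sum to at least
$$p_{01}\log\Big(1+\frac{p_{00}}{p_{01}}\Big)+p_{10}\log\Big(1+\frac{p_{00}}{p_{10}}\Big)\ge p\log\Big(1+\frac1{4p}\Big)\ge\frac p2\log\frac1p.$$
Summing over edges gives (6).

*The decomposition.* I use a weighted heavy-path decomposition (Sleator & Tarjan, 1983). Let $w(u)$ be the sum of $p_v+\mu/n$ over the subtree rooted at $u$. Then $\mu/n\le w(u)\le2\mu$. At each internal vertex, one child of greatest weight is *heavy* and the others are *light*.

The *spine* of a light vertex $u$ is the path from $u$ through heavy children to a leaf $e(u)$. Its *scale* is $\sigma(u)=\lfloor\log(1/w(u))\rfloor$. A light vertex has at most half the weight of its parent, so scales strictly increase along the light vertices of any downward path. Light vertices of equal scale therefore have disjoint subtrees, and
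$$\sum_{u\text{ light},\ \sigma(u)=\sigma}w(u)\le2\mu\qquad\text{for every }\sigma.\tag{7}$$

Choose a positive integer $K$, depending only on $\delta$, such that
$$4\cdot2^{-K}\le\delta,\qquad8\sum_{\sigma>K}2^{-\delta\sigma}\le\delta,\qquad1+\log\sigma\le\delta\sigma\ \text{ for all }\sigma>K.$$
A light vertex is *large* if its scale is less than $-K$, *small* if its scale exceeds $K$, and *medium* otherwise. The *band* of a small vertex $u$ is $\lfloor\log_{1+\delta}\sigma(u)\rfloor$. All scales lie in an interval of length $2+\log n$, so at most $2+\log_{1+\delta}(3+\log n)$ bands occur.

*The states.* Count each vertex among its own ancestors. A small ancestor $u$ of $v$ is *active at $v$* if some ancestor of $v$ on the spine of $u$ flips. Define $Z_v$, a function of the case, to consist of three items:

1. the value $X_v$;
2. the values $X_{pa(u)}$ for all medium ancestors $u$ of $v$;
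3. the band of the lowest small ancestor active at $v$, or a blank if there is none.

There are at most $2K+1$ medium ancestors, so $Z_v$ takes $O_\delta(\log\log n)$ values.

The state $Z_v$ is determined by $Z_{pa(v)}$ and $X_v$. Indeed, item 2 gains $X_{pa(v)}$ if $v$ is medium, and is otherwise unchanged. Item 3 is unchanged unless $v$ flips and lies on the spine of a small vertex, in which case it becomes that vertex's band. Consequently
$$H(Z_v\mid Z_{pa(v)})\le H(X_v\mid X_{pa(v)}).\tag{8}$$

*The chain.* Walk through the tree as follows. At a vertex, take each light child $u$ in turn: step to $u$, walk its subtree recursively, and jump back from $e(u)$ to $pa(u)$. Then step to the heavy child, if there is one.

Attach the state $Z_v$ to each visit to $v$. Form the Markov chain whose initial and transition probabilities are the empirical ones for this sequence of states. Emit item 1 at the first visit to each vertex. Multiplying transition matrices across repeat visits gives a hidden chain $Q$ in the order of first visits.

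The probability of a case under $Q$ is at least the probability of its own sequence of states. Since $Z_r$ carries only $X_r$, inequality (8) gives
$$L(Q)/N\le F(T)+\sum_{u\text{ light}}J_u,\qquad J_u=H(Z_{pa(u)}\mid Z_{e(u)}).\tag{9}$$

*The jumps.* The light ancestors of $e(u)$ are $u$ and the light ancestors of $pa(u)$.

If $u$ is large, then $Z_{pa(u)}$ carries only one bit, so $J_u\le1$. By (7), the number of large vertices is at most $\sum_{\sigma<-K}2\mu\,2^{\sigma+1}=4\mu2^{-K}\le\delta\mu$.

If $u$ is medium, then $Z_{e(u)}$ determines $Z_{pa(u)}$, so $J_u=0$.

Suppose that $u$ is small, with scale $\sigma$. Let $E$ be the event that some vertex on its spine flips. Outside $E$, the two states are equal. On $E$, the state $Z_{pa(u)}$ is determined by $Z_{e(u)}$ together with its own items 1 and 3. Item 3 has at most $\sigma$ possible values. Thus
$$J_u\le H(1_E\mid Z_{e(u)})+P(E)(1+\log\sigma).$$

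Let $E'\supseteq E$ be the event that item 3 of $Z_{e(u)}$ is the band of $u$. Let $u'$ be the highest small ancestor of $u$ in that band. Then $\sigma(u')\ge(1-\delta)\sigma$. The event $E'$ requires a flip in the subtree of $u'$, so
$$P(E')\le w(u')\le2^{-(1-\delta)\sigma}\le2^{\delta\sigma+1}w(u).$$

Predict $E$ with probability $2^{-2\delta\sigma}\le1/2$ on $E'$, and with probability zero elsewhere. This prediction depends only on $Z_{e(u)}$, so its expected loss bounds the conditional entropy:
$$H(1_E\mid Z_{e(u)})\le2\delta\sigma P(E)+2\cdot2^{-2\delta\sigma}P(E').$$
By the choice of $K$, it follows that
$$J_u\le3\delta\sigma P(E)+4\cdot2^{-\delta\sigma}w(u).$$

Every $v$ on the spine of $u$ has $p_v\le2^{-\sigma}$. Hence $\sigma P(E)$ is at most the sum of $p_v\log(1/p_v)$ over that spine. Spines are disjoint, so the first terms sum to at most $3\delta\Lambda$ over all small vertices. By (7), the second terms sum to at most $\delta\mu$.

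Altogether, the jumps cost at most $3\delta\Lambda+2\delta\mu\le5\delta\Lambda$. With (6) and (9), this gives the stated loss. The decomposition, states and transition probabilities are all computed from counts in $D$ in polynomial time. ∎

## 6. Conclusion

The hardness of finding a path survives any constant increase in order, pathwidth or rank. For binary variables, the barrier to an approximation scheme falls at $\Theta(\log\log n)$ hidden states, assuming that NP has no quasi-polynomial algorithms. General tensor trains do no better than hidden chains, beyond a constant factor in this threshold.

The form of the memory matters a great deal. A hidden state of $\log\log\log n+O_\varepsilon(1)$ bits suffices. Under the assumption of Theorem 2(b), a model that stores observed variables needs $\Omega(\log n/\log\log n)$ of them, nearly as many as the optimal tree uses.

Three questions remain open. The first is whether Theorem 3 extends to larger fixed alphabets. The second is whether the factor $\log\log n$ between Theorem 2(b) and the optimal tree can be removed. The third is how many hidden states are needed to reach $OPT$ itself, for which the bounds here are $\Omega(\log\log n)$ and $O(n)$.
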